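# A Converse to the Symmetric Convex Ordering: The Redundancy of Universal Polar Codes under Successive Cancellation Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polar code designed for the greatest lower bound of a family of binary-input channels in the symmetric convex ordering is reliable over the whole family. We determine, up to factors depending only on the kernel size, how much redundancy this design wastes. The setting is that of a fixed binary polarizing kernel, successive cancellation decoding with channel knowledge at the decoder, and block-length tending to infinity. When the channel may change within the family at every use, the design is optimal up to such a factor. When the channel stays fixed, there is a dichotomy. If the kernel has a partial distance equal to 2, the design is again optimal up to such a factor. Otherwise, a constant multiple of the redundancy of the worst single channel suffices. For a fixed unknown channel of symmetric capacity at least $1-\delta$, we show that the least redundancy is $\theta\,\delta\ln\ln(1/\delta)+O(\delta)$ as $\delta\to0$, with an explicit kernel constant $\theta\in[0,1]$. Arıkan's kernel has $\theta=1$, while a $3\times3$ kernel has $\theta=0$.

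**Index Terms:** Polar coding, symmetric convex ordering, compound channels, non-stationary memoryless channels, partial distances.

## I. Introduction

Let us recall how a polar code depends on its channel. An invertible binary $\ell\times\ell$ matrix $G$, the kernel, turns $\ell$ independent binary discrete memoryless channels (B-DMCs) into $\ell$ synthetic channels [1], [8]. After $n$ recursive stages, $N=\ell^n$ copies of a channel $W$ have become the channels $W^s$, $s\in\{1,\dots,\ell\}^n$. Data are sent on the information set
$$\mathcal A_N^\epsilon(W)=\{s: Z(W^s)\le\epsilon\},$$
where $Z$ is the Bhattacharyya parameter. The other indices are frozen, and their fraction is the redundancy of the code.

A designer who only knows that $W$ lies in a family $\mathcal W$ must use the intersection of these sets. The usual way to bound it is to find a channel that is worse than every member of $\mathcal W$. Alsan [2] showed that "worse" can be understood in the symmetric convex ordering, and that the resulting code stays reliable when the channel changes within $\mathcal W$ at every use. The less noisy ordering also nests information sets [5], [6].

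Much less is known in the other direction. Hassani, Korada and Urbanke [3] expressed the size of the intersection for two channels as a limit. They found numerically that it is below capacity for the binary erasure channel (BEC) and the binary symmetric channel (BSC) of capacity $1/2$. For the family of all symmetric channels of that capacity, they obtained the bounds $0.404$ and $0.482$ and noted that no procedure to compute the value was known.

In this paper, we give single-letter formulas for the redundancy that are correct up to constant factors, for every family and every binary polarizing kernel. Such formulas are most informative at high rates. There we also obtain sharp asymptotics for the family of all channels of a given capacity.

## II. Overview of the Results

Inputs are uniform, $\log$ is to base 2, and $h$ is the binary entropy function. Frozen bits are uniformly random and known to the decoder, which also knows the channels. Constants denoted by $C$ or hidden in $O(\cdot)$ depend only on $\ell$.

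For a channel $W$ with output $Y$, let
$$\xi_W=1-\left|\frac{W(Y|0)-W(Y|1)}{W(Y|0)+W(Y|1)}\right|,\qquad \Lambda_W(t)=\mathbb E\min(\xi_W,t),\quad 0\le t\le1 .$$
Then $H(W):=1-I(W)=\mathbb E\,h(\xi_W/2)$, where $I$ is the symmetric capacity, and $Z(W)=\mathbb E\sqrt{\xi_W(2-\xi_W)}$. The symmetric convex ordering of [2] takes the form
$$V\preceq W\iff \Lambda_V\ge\Lambda_W .$$
For auxiliary channels we allow any law of $\xi$ on $[0,1]$. The functions $\Lambda$ are then exactly the nondecreasing concave functions with $0\le\Lambda(t)\le t$. Hence a nonempty family $\mathcal W$ has a greatest lower bound $W_\wedge$, given by the least concave majorant of $\sup_{W\in\mathcal W}\Lambda_W$. This is the least degraded channel of [4]. We write $H_\wedge(\mathcal W)=H(W_\wedge)$.

**Definition 1.** Let $\bar H(s)=\sup_{W\in\mathcal W}H(W^s)$. Let $\tilde H(s)$ be the supremum of the entropy $H$ of synthetic channel $s$ over all assignments of members of $\mathcal W$ to the $N$ channel uses. The *stationary* and *non-stationary redundancies* are
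$$\rho_G(\mathcal W)=\lim_{n\to\infty}\frac1N\sum_{|s|=n}\bar H(s),\qquad \tilde\rho_G(\mathcal W)=\lim_{n\to\infty}\frac1N\sum_{|s|=n}\tilde H(s).$$

The partial distance $D_i$ is the Hamming distance from row $i$ of $G$ to the span of the later rows. We assume throughout that $G$ is polarizing, which means that some $D_i\ge2$. The following proposition extends the formula of [3] and is proved in the Appendix.

**Proposition 1.** *Both limits exist. For every $\epsilon\in(0,1)$,*
$$\frac1N\Big|\bigcap_{W\in\mathcal W}\mathcal A_N^\epsilon(W)\Big|\to1-\rho_G(\mathcal W).$$
*This number is also the supremum of the rates at which the block error probability under successive cancellation can tend to zero uniformly over $\mathcal W$. The same holds for $\tilde\rho_G$, with all assignments in place of the single channels.*

Our first result is a converse to the non-stationary coding result of [2].

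**Theorem 1.** *For every polarizing kernel and every family,*
$$\frac{H_\wedge(\mathcal W)}{2000\,\ell^4}\le\tilde\rho_G(\mathcal W)\le H_\wedge(\mathcal W).$$

In the stationary setting, kernels fall into two classes.

**Theorem 2.** *Let $G$ be a polarizing kernel.*

*(a) If some partial distance equals 2, then for every family*
$$\frac{H_\wedge(\mathcal W)}{11\,\ell^2}\le\rho_G(\mathcal W)\le H_\wedge(\mathcal W).$$
*For Arıkan's kernel, $11\ell^2$ can be replaced by $11$.*

*(b) If no partial distance equals 2, then for every family*
$$\sup_{W\in\mathcal W}H(W)\le\rho_G(\mathcal W)\le C\sup_{W\in\mathcal W}H(W).$$

To state the sharp result, let $n_w$ be the number of rows of $G^{-1}$ that begin with the binary word $w$. Define
$$a_i=n_{0^{i-1}1},\qquad b_i=\sum_{w\in\{0,1\}^{i-1},\ w\ne0}n_w\,h\Big(\frac{n_{w1}}{n_w}\Big),\qquad \theta(G)=\frac{\sum_{i:D_i=2}b_i}{\sum_ib_i},$$
where terms with $n_w=0$ are omitted and $b_1=0$. We will see that the denominator is positive, and that $\theta(G)=0$ exactly when no partial distance equals 2.

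**Theorem 3.** *Let $\mathcal W_\delta$ be the family of all B-DMCs with $I(W)\ge1-\delta$, and let $L=\ln\ln(1/\delta)$. For every polarizing kernel, as $\delta\to0$,*
$$\rho_G(\mathcal W_\delta)=\theta(G)\,\delta L+O(\delta),$$
$$\tilde\rho_G(\mathcal W_\delta)=\delta L+O(\delta\ln L),\qquad H_\wedge(\mathcal W_\delta)=\delta L+O(\delta).$$

Thus the two formulas in Theorem 2 can differ by an unbounded factor. For Arıkan's kernel, $\theta=1$. Universality over $\mathcal W_\delta$ then costs an unbounded multiple of the Shannon redundancy $\delta$, and the symmetric convex ordering gives the optimal design to within $O(\delta)$.

The mechanism is the following. Along branches of partial distance 1, small crossover probabilities add up, and part of their entropy turns into erasure-like noise. Channels of equal capacity do this at different depths of the recursion. A branch of partial distance 2 carries this noise to indices that depend on the depth, so different channels need different frozen bits. Without such a branch, the noise stays on the same paths, and the frozen bits can be shared.

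Section III develops this picture. Section IV proves Theorems 1 and 2(a), and Section V proves Theorems 3 and 2(b). Section VI gives two applications, and Section VII compares the results with the literature.

## III. The Ordering along the Recursion

### A. Properties of the Ordering

Given the outputs of $\ell$ channels, the errors $x_k$ of the symbolwise maximum likelihood decisions are independent, with probabilities $\xi_k/2$. The kernel input differs from $v=xG^{-1}$ by a known vector. So the $i$th synthetic channel amounts to guessing $v_i$ from $v_1,\dots,v_{i-1}$ and $\xi_1,\dots,\xi_\ell$. We may therefore identify a channel with the law of its $\xi$.

The ordering $\preceq$ is degradation of the symmetrized channels [2], [9, Theorem 4.76]. It is thus preserved by every kernel, in each argument. The quantities $H$, $Z$ and $\mathbb E\xi$ are larger for the worse channel.

We use the standard bounds
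$$\mathbb E\xi\le H,\qquad Z^2\le H\le Z. \tag{1}$$
Integrating $h(\xi/2)$ by parts twice gives
$$H(W)=\int_0^1\frac{\Lambda_W(t)}{t(2-t)\ln2}\,dt. \tag{2}$$
Since $\min(\xi,t)/t\le h(\xi/2)/h(t/2)$ and $\min(\xi,t)\le\sqrt{\xi t}$,
$$\Lambda_W(t)\le\frac{2H(W)}{\log(2/t)},\qquad \Lambda_W(t)\le Z(W)\sqrt t. \tag{3}$$

Write $V\boxplus W$ for Arıkan's minus transform of two channels, so that
$$1-\xi_{V\boxplus W}=(1-\xi_V)(1-\xi_W)$$
with independent factors. Each of $\Lambda(t)$, $H$ and $Z$ is subadditive under $\boxplus$, and $1-\mathbb E\xi$ is multiplicative. Let $W^{[m]}$ be the $m$-fold $\boxplus$ power of $W$. For Arıkan's plus transform, $\mathbb E\xi_{W^+}=\mathbb E\min(\xi,\xi')$, where $\xi,\xi'$ are independent copies of $\xi_W$.

Finally, let $B(t,r)$ be the channel with $\xi=t$ with probability $r$ and $\xi=0$ otherwise. It is a BSC with crossover probability $t/2$ that is active with probability $r$, and the receiver is told when it is active. As $\Lambda_W$ is concave and nondecreasing,
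$$W\preceq B(t,r)\iff\Lambda_W(t)\ge rt. \tag{4}$$
In particular, this holds when $\mathbb P(\xi_W\ge t)\ge r$.

### B. One Stage

The partial distance $D_i$ is the least weight of a vector $x$ for which $xG^{-1}$ has its first 1 in position $i$. Let $\mathcal K_i$ be the set of indices of the rows of $G^{-1}$ whose first 1 is in position $i$. Then $|\mathcal K_i|=a_i$ and $\sum_ia_i=\ell$, and $D_i=1$ exactly when $a_i\ge1$.

If $a_i=0$, then $D_i=2$ exactly when two rows first differ in position $i$, that is, when $b_i>0$. Next, apply the chain rule to a uniformly chosen row, given the position of its first 1. This gives
$$\sum_ib_i=\sum_ia_i\log a_i=:\ell\mu. \tag{5}$$
A polarizing kernel has some $a_i=0$, hence some $a_i\ge2$, and so $\mu>0$.

Given channels $V_1,\dots,V_\ell$, let $R_i$ be the $i$th synthetic channel obtained after the channels indexed by $\mathcal K_i$ are made perfect. We write $R_i(V)$ when all the others equal $V$.

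**Lemma 1.** *The $i$th synthetic channel equals $\big(\boxplus_{k\in\mathcal K_i}V_k\big)\boxplus R_i$. Moreover:*

*(a) $Z(R_i)\le2^\ell\max_{k\ne k'}Z(V_k)Z(V_{k'})$.*

*(b) If $b_i>0$, then $R_i(V)\preceq V^+$.*

*(c) $H\big(R_i(B(2p,1))\big)\le b_ip+O(p^2\log(1/p))$.*

*(d) $R_i(B(2p,r))\preceq F$ for a channel $F$ with $\mathbb P(\xi_F>0)\le\ell p$ and $H(F)\ge b_ip\,r^\ell(1-p)^\ell$.*

*Proof.* The errors in $\mathcal K_i$ do not affect $v_1,\dots,v_{i-1}$, and their parity is added to $v_i$. This is the decomposition.

(a) By subadditivity of the square root, the Bhattacharyya parameter of the $i$th synthetic channel is at most
$$\sum_x\prod_{k:x_k=1}Z(V_k), \tag{6}$$
where $x$ runs over the vectors for which $xG^{-1}$ has its first 1 in position $i$. In $R_i$, the terms of weight one vanish.

(b) There are two rows $k,k'$ with the same nonzero prefix of length $i-1$ and different $i$th entries. Reveal all other errors. The receiver then knows $x_k\oplus x_{k'}$ and must guess one of the two bits. This is the channel $V^+$.

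(c) The event of two or more errors has probability $O(p^2)$. Revealing whether it occurred, and revealing $v_i$ when it did, lowers the entropy by $O(p^2\log(1/p))$. With at most one error, a zero prefix $v_1\dots v_{i-1}$ forces $v_i=0$. A nonzero prefix $w$ has probability at most $n_wp$ and leaves entropy $h(n_{w1}/n_w)$.

(d) Reveal the whole error pattern unless all the channels outside $\mathcal K_i$ are active, exactly one error occurred, and the prefix is nonzero. This exceptional event has probability at most $\ell p$. Its part with prefix $w$ has probability at least $n_wp\,r^\ell(1-p)^\ell$ and leaves entropy $h(n_{w1}/n_w)$. ∎

### C. Spines

Call a word $s_1\dots s_n$ a *spine* if $a_{s_j}\ge1$ for all $j$. Write $s^j=s_1\dots s_j$ and $A_j=a_{s_1}\cdots a_{s_j}$, with $A_0=1$.

**Lemma 2.** *For a spine $s$ of length $n$, we have $W^s\preceq W^{[A_n]}$. For any $W_0,\dots,W_{n-1}\in\mathcal W$, there is also an assignment from $\mathcal W$ whose synthetic channel with index $s$ is*
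$$\preceq\ \boxplus_{j=0}^{n-1}\ \Big(R_{s_{j+1}}\big(W_j^{[A_j]}\big)\Big)^{[A_n/A_{j+1}]}. \tag{7}$$

*Proof.* The first claim follows by dropping $R_i$ in Lemma 1 at every stage. For the second, note that stage $j+1$ combines the channels with index $s^j$ of $\ell$ disjoint blocks. On the blocks indexed by $\mathcal K_{s_{j+1}}$, use the assignment built for $s^j$. On the others, use $W_j$ everywhere. Lemma 1 and the first claim give (7) by induction. ∎

From now on, $s_1,s_2,\dots$ are independent with $\mathbb P(s_j=i)=a_i/\ell$. A spine of length $j$ then has probability $A_j\ell^{-j}$.

Let $\rho(s)$ be the limit of the average of $\bar H$ over the extensions of $s$. By the chain rule, $\bar H(s)\le\rho(s)\le1$. Also,
$$\rho(s)\le H(V)\quad\text{if }V\preceq W^s\text{ for all }W\in\mathcal W. \tag{8}$$
Let $T$ be an almost surely finite stopping time. The spines $s^T$, together with the words $s^ji$ with $j<T$ and $a_i=0$, form a prefix-free set. A uniformly random infinite word almost surely begins with one of them. Therefore
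$$\rho_G(\mathcal W)=\mathbb E\bigg[\frac{\rho(s^T)}{A_T}+\sum_{j<T}\frac1{\ell A_j}\sum_{i:a_i=0}\rho(s^ji)\bigg]. \tag{9}$$
The same identity holds for $\tilde\rho_G$, with terms $\tilde\rho(s)\ge\tilde H(s)\ge\bar H(s)$.

We need two facts about the random walk $\log A_j$, whose mean step is $\mu$. They are proved in the Appendix.

**Lemma 3.** *(a) Let $d_j=d_0-\log A_j$ and $0<d\le d_0$. For positive decreasing $f$ on $[d,d_0]$,*
$$\mathbb E\sum_{j:\,d_j\ge d}f(d_j)=\frac1\mu\int_d^{d_0}f(u)\,du+O(f(d)).$$

*(b) For each integer $K\ge0$ there is a random variable $\Gamma\ge0$ with $\mathbb E\Gamma^3\le C$ such that, simultaneously for all nonnegative nondecreasing $g$,*
$$\sum_{j:\,A_j\le2^K}g(\lceil\log A_j\rceil)\le\Gamma\sum_{k=0}^Kg(k).$$

## IV. A Converse for the Ordering

Fix a family $\mathcal W$, write $H_\wedge=H_\wedge(\mathcal W)$, and put
$$\gamma(m)=\sup_{W\in\mathcal W}\mathbb E\,\xi_{(W^{[m]})^+}.$$
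This function is nondecreasing and at most 1. The next lemma shows that it detects the entropy of the greatest lower bound, although each value of $\gamma$ involves only one member of the family at a time.

**Lemma 4.** $\ \frac2{11}H_\wedge\le\sum_{k\ge0}2^{-k}\gamma(2^k)\le2H_\wedge$.

*Proof.* We have $\gamma(2^k)\le H\big((W_\wedge^{[2^k]})^+\big)=2H(W_\wedge^{[2^k]})-H(W_\wedge^{[2^{k+1}]})$. The upper bound follows by telescoping.

For the lower bound, let $\bar\Lambda=\sup_W\Lambda_W$ and $r(t)=\bar\Lambda(t)/t\le1$. The function $\bar\Lambda$ is nondecreasing and $r$ is nonincreasing. Thus $\bar\Lambda(u)\le\bar\Lambda(t)(1+u/t)$ for all $u$, and so $\Lambda_{W_\wedge}(t)\le2\bar\Lambda(t)$.

Let $\tau_k$ be the length of the interval $\{t\in(0,1]:r(t)>2^{-k}\}$. Since $r\le\sum_{k\ge1}2^{-k}\mathbf 1\{r>2^{-k}\}$, formula (2) gives
$$H_\wedge\le2\sum_{k\ge1}2^{-k}\log\frac2{2-\tau_k}\le2\sum_{k\ge1}2^{-k}\tau_k.$$
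If $t<\tau_k$, then by (4) some $W\in\mathcal W$ satisfies $W\preceq B(t,2^{-k})$. Among $2^k$ copies of the latter channel, at least one is active with probability at least $1-1/e$. Hence $W^{[2^k]}\preceq B(t,1-1/e)$, which gives $\gamma(2^k)\ge(1-1/e)^2\tau_k$. Finally, $(1-1/e)^2>4/11$. ∎

To pass to a general kernel, let $J$ consist of $0$ and the times at which $A_j$ increases. Let $j(k)$ be the first time at which $A_j\ge2^k$. For a given $j$, the sum of $2^{-k}$ over the $k$ with $j(k)=j$ is at most $2\ell/A_j$. Also, $\lceil\log A_j\rceil$ takes distinct values on $J$. With Lemma 4, these two facts give, for every $K$,
$$\frac1{2\ell}\sum_{k=0}^K2^{-k}\gamma(2^k)\le\sum_{j\in J,\ j\le j(K)}\frac{\gamma(A_j)}{A_j}\le4H_\wedge. \tag{10}$$

*Proof of Theorem 2(a).* Since $\bar H(s)\le\tilde H(s)\le H(W_\wedge^s)$, averaging over $s$ gives $\rho_G\le\tilde\rho_G\le H_\wedge$ for every kernel.

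Let $D_i=2$. By Lemmas 1(b) and 2, $W^{s^ji}\preceq(W^{[A_j]})^+$, and hence $\bar H(s^ji)\ge\gamma(A_j)$. Use (9) with $T=j(K)+1$, then (10), and let $K\to\infty$. Lemma 4 gives $\rho_G\ge H_\wedge/(11\ell^2)$.

For Arıkan's kernel, $A_j=2^j$. Then (9) directly gives $\rho_G\ge\sum_j2^{-j-1}\gamma(2^j)\ge H_\wedge/11$. ∎

*Proof of Theorem 1.* By the preceding proof, only the lower bound remains, and we may assume that no partial distance equals 2 and that $H_\wedge>0$. By (5), some index $i$ then has $a_i\ge1$ and $b_i>0$.

Let $K$ be the least integer with $2^{-K}\le H_\wedge/11$. By Lemma 4, $\sum_{k\le K}2^{-k}\gamma(2^k)\ge H_\wedge/11$. Put $T=j(K)+1$ and
$$\Sigma=\sum_{j\in J,\ j<T}\mathbf 1\{s_{j+1}=i\}\frac{\gamma(A_j)}{A_{j+1}}.$$
Given $s^j$, the mean of $\mathbf 1\{s_{j+1}=i\}/A_{j+1}$ is $1/(\ell A_j)$. So (10) gives
$$\mathbb E\Sigma\ge\frac{H_\wedge}{22\ell^2},\qquad\Sigma\le4H_\wedge.$$
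Moreover $A_T\le\ell^22^K\le22\ell^2/H_\wedge$, so $A_T\Sigma\le88\ell^2$.

In (7), choose each $W_j$ to approach the supremum defining $\gamma(A_j)$. By Lemma 1(b), (1), and the multiplicativity of $1-\mathbb E\xi$,
$$\tilde H(s^T)\ge1-e^{-A_T\Sigma}\ge\frac{A_T\Sigma}{1+88\ell^2}.$$
The first term of (9) now gives $\tilde\rho_G\ge\mathbb E\Sigma/(1+88\ell^2)\ge H_\wedge/(2000\ell^4)$. ∎

## V. The Family of All Channels of a Given Capacity

In this section, $\mathcal W=\mathcal W_\delta$. We put $\eta_j=A_j\delta$ and $d_j=\log(1/\eta_j)$, so that $\ln d_0=L+O(1)$. We fix a sufficiently large constant $d_*$, depending only on $\ell$, and assume that $\delta$ is small.

### A. Lower Bounds

At every depth, some member of the family behaves almost like a BSC.

**Lemma 5.** *Let $A\ge1$ be an integer, $\eta=A\delta$, and $d=\log(1/\eta)\ge d_*$. There is a symmetric B-DMC $W$ with $H(W)=\delta$ such that, for every $i$, $R_i(W^{[A]})\preceq F_i$ for a channel $F_i$ with*
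$$\mathbb P(\xi_{F_i}>0)\le\frac{\ell\eta}d,\qquad H(F_i)\ge\eta\Big(\frac{b_i}d-C\frac{\log d}{d^2}\Big).$$

*Proof.* Let $q=\max\{h^{-1}(\delta),\eta/d^5\}$, $r=\delta/h(q)$ and $W=B(2q,r)$. Then
$$h(q)/q\le\log(e/q)\le d+5\log d+2.$$
The number $M$ of active channels among $A$ copies of $W$ is binomial with mean $\eta/h(q)$. Either $r=1$ and $M$ is constant, or $q=\eta/d^5$ and the mean is at least $d^3$. By Chebyshev's inequality, $M\ge(1-1/d)\eta/h(q)$ with probability at least $1-1/d$. On this event,
$$\xi_{W^{[A]}}=1-(1-2q)^M\ge1-e^{-2qM}\ge2p,\qquad p:=\frac\eta d\Big(1-C\frac{\log d}d\Big).$$
Thus $W^{[A]}\preceq B(2p,1-1/d)$, and Lemma 1(d) applies. ∎

*Proof of the lower bounds in Theorem 3.* For $d_*\le d\le d_0$, let $T$ be the first time at which $d_j<d$. By Lemmas 2 and 5, the sum over $j<T$ in (9) contributes at least
$$\delta\,\mathbb E\sum_{j<T}\Big(\frac{\theta\mu}{d_j}-C\frac{\log d_j}{d_j^2}\Big)=\theta\delta\ln\frac{d_0}d+O(\delta). \tag{11}$$
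Here we used $\sum_{i:a_i=0}b_i=\theta\ell\mu$ and Lemma 3(a). The choice $d=d_*$ proves the lower bound on $\rho_G$. Applied to Arıkan's kernel, it also proves the lower bound on $H_\wedge$.

For $\tilde\rho_G$, take $d=L$ and keep the first term of (9) as well. For any channels $F_m$ with $\mathbb P(\xi_{F_m}>0)\le\pi_m$,
$$H(\boxplus_mF_m)\ge\sum_mH(F_m)-\Big(\sum_m\pi_m\Big)^2. \tag{12}$$
To see this, keep only the events on which exactly one $\xi_{F_m}$ is nonzero, and use $H(F_m)\le\pi_m$.

Apply (12) to (7), with $W_j$ chosen by Lemma 5 for $A=A_j$. Writing $S=\sum_{j<T}1/d_j$, we get
$$\frac{\tilde H(s^T)}{A_T}\ge\delta\sum_{j<T}\frac1{a_{s_{j+1}}}\Big(\frac{b_{s_{j+1}}}{d_j}-C\frac{\log d_j}{d_j^2}\Big)-\ell^2\delta\,\eta_TS^2.$$
The mean of $b_{s_{j+1}}/a_{s_{j+1}}$ is $(1-\theta)\mu$. So the first term has expectation $(1-\theta)\delta\ln(d_0/L)+O(\delta)$.

For the second term, $\eta_T\le\ell2^{-L}$. Lemma 3(b), with $K=\lceil d_0-L\rceil$ and $g(k)=1/(d_0-k)$, gives $\mathbb ES^2=O(L^2)$. This term therefore has expectation $O(\delta)$. Adding (11), we obtain $\tilde\rho_G\ge\delta(L-\ln L-O(1))$. ∎

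### B. Upper Bounds

We begin with the greatest lower bound. By (3) and $\Lambda_W\le\delta$, every $W\in\mathcal W_\delta$ satisfies
$$\Lambda_W(t)\le\min\Big\{t,\ \frac{2\delta}{\log\big(2/\min(t,1/4)\big)}+4\delta t\Big\}.$$
The right side is concave, because $1/\log(2/t)$ is increasing and concave for $t\le2e^{-2}$. So it also bounds $\Lambda_{W_\wedge}$. Splitting (2) at $\delta$ and $1/4$ gives
$$\tilde\rho_G\le H_\wedge\le\delta\int_\delta^{1/4}\frac{dt}{t\ln(2/t)}+O(\delta)=\delta L+O(\delta).$$
This completes the second and third statements of Theorem 3.

For the first statement we must do better than $W_\wedge$ when $\theta<1$. We will apply the ordering only after a path has left the spines.

**Lemma 6.** *Let $d=\log(1/\eta)\ge d_*$. There is a channel $V_\eta$ such that $V_\eta\preceq V\boxplus U$ whenever $H(V)\le\eta$ and $Z(U)\le\eta^{2/3}$, and such that, for every $i$,*
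$$H(R_i(V_\eta))\le\eta\Big(\frac{b_i}d+C\frac{\log d}{d^2}\Big).$$

*Proof.* Put $\tau=2\eta/d$, $d'=\log(2/\tau)=d+\log d$ and $\alpha=(\log d')/(d'-1)$. Define $V_\eta$ by
$$\Lambda(t)=\begin{cases}t,&t\le\tau,\\ \tau(t/\tau)^\alpha+\eta^{2/3}(\sqrt t-\sqrt\tau),&t\ge\tau.\end{cases}$$
For large $d$, the right slope at $\tau$ is below 1, so $\Lambda$ is concave and defines a channel.

By convexity, $\log(d'/u)\le\alpha(d'-u)$ for $1\le u\le d'$. Taking $u=\log(2/t)$ and using (3), we find for $t\ge\tau$ that
$$\Lambda_{V\boxplus U}(t)\le\frac{2\eta}{d'}(t/\tau)^\alpha+\eta^{2/3}\sqrt t.$$
This is at most $\Lambda(t)$, because $\tau-2\eta/d'=\tau(\log d)/d'\ge\eta^{2/3}\sqrt\tau$ for large $d$. Hence $V_\eta\preceq V\boxplus U$.

For $V_\eta$ we have $\xi\ge\tau$, and $\mathbb P(\xi>t)$ is the right derivative $\Lambda'(t)$. Consequently,
$$\mathbb E\big[\sqrt\xi;\,\xi>\tau\big]=\sqrt\tau\,\Lambda'(\tau)+\int_\tau^1\frac{\Lambda'(t)}{2\sqrt t}\,dt=O(\alpha\sqrt\tau+\eta^{2/3}d)=O(\alpha\sqrt\tau).$$
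In particular, $\mathbb P(\xi>\tau)=O(\alpha)$ and $\mathbb E\sqrt\xi=O(\sqrt\tau)$.

Now condition on the values $\xi_1,\dots,\xi_\ell$ at the kernel inputs. If all equal $\tau$, Lemma 1(c) bounds the entropy by $b_i\eta/d+O(\eta^2)$. Otherwise, Lemma 1(a) bounds it by $C\sum_{k\ne k'}\sqrt{\xi_k\xi_{k'}}$. The expectation of this sum over the event that some $\xi_m$ exceeds $\tau$ is $O(\alpha\tau)=O(\eta(\log d)/d^2)$. ∎

The next lemma limits the total erasure-like noise that one fixed channel can produce over all depths. It is proved in the Appendix.

**Lemma 7.** *For every channel $W$, $\ \sum_{k\ge0}2^{-k}Z(W^{[2^k]})^2\le C\,H(W)$. Moreover, the sequence*
$$g_W(k)=-2^{-k}\ln\big(1-Z(W^{[2^k]})^2\big)$$
*is nondecreasing.*

*Proof of the upper bound on $\rho_G$ in Theorem 3.* By Lemma 1, along a spine we have $W^{s^j}=W^{[A_j]}\boxplus U_j$. Here $U_0$ is perfect and
$$U_{j+1}=U_j^{[a_{s_{j+1}}]}\boxplus R_{s_{j+1}}(W^{s^j}).$$
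Put $z_j(W)=Z(U_j)$. Lemma 1(a) and the subadditivity of $Z$ give
$$\frac{z_{j+1}}{A_{j+1}}\le\frac{z_j}{A_j}+C\,\frac{Z(W^{[A_j]})^2+z_j^2}{A_j}. \tag{13}$$
Let $T$ be the first time at which
$$d_j<d_*\quad\text{or}\quad\sup_{W\in\mathcal W_\delta}z_j(W)>\eta_j^{2/3}.$$
We bound the two parts of (9).

For $j<T$, Lemma 6 shows that $V_{\eta_j}\preceq W^{s^j}$ for all $W\in\mathcal W_\delta$. If $a_i=0$, then (8) gives $\rho(s^ji)\le H(R_i(V_{\eta_j}))$. By Lemma 3(a), the sum over $j<T$ in (9) contributes at most
$$\delta\,\mathbb E\sum_{j:\,d_j\ge d_*}\Big(\frac{\theta\mu}{d_j}+C\frac{\log d_j}{d_j^2}\Big)=\theta\delta L+O(\delta).$$

It remains to show that $\mathbb E[1/A_T]=O(\delta)$. Let $K=\lceil d_0-d_*\rceil$. For $j<T$ we have $k:=\lceil\log A_j\rceil\le K$, and the increment in (13) is at most $Cg(k)$, where
$$g(k)=g_W(k)+\delta(2^k\delta)^{1/3}.$$
This function is nondecreasing by Lemma 7. For $k\le K$, (1) gives $Z(W^{[2^k]})^2\le2^k\delta\le1/2$, so $g_W(k)\le2^{1-k}Z(W^{[2^k]})^2$. Lemma 7 then gives $\sum_{k\le K}g(k)=O(\delta)$.

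The variable $\Gamma$ of Lemma 3(b) does not depend on $g$. Summing (13) therefore yields
$$\sup_{W\in\mathcal W_\delta}z_T(W)\le C\,\Gamma\,\eta_T.$$
By the definition of $T$, either $1/\eta_T<2^{d_*}$ or $\eta_T^{2/3}<C\Gamma\eta_T$. In the second case, $1/\eta_T<(C\Gamma)^3$. Hence $\mathbb E[1/A_T]=\delta\,\mathbb E[1/\eta_T]=O(\delta)$. ∎

*Proof of Theorem 2(b).* Let $\delta=\sup_{W\in\mathcal W}H(W)$. The chain rule gives $\rho_G(\mathcal W)\ge\delta$. Since $\theta=0$ and $\mathcal W\subseteq\mathcal W_\delta$, Theorem 3 gives $\rho_G(\mathcal W)\le C\delta$ for all $\delta$ below a constant. For larger $\delta$, use $\rho_G\le1$. ∎

## VI. Applications to Universal Polar Coding

### A. Almost Disjoint Frozen Sets

A code for $m$ channels can always freeze the union of their frozen sets. With Arıkan's kernel, these sets can be almost disjoint even when the capacities are equal.

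**Proposition 2.** *For Arıkan's kernel and each fixed $m\ge2$, there are $m$ symmetric channels of capacity $1-\delta$, among them the BSC and the BEC, whose stationary redundancy is $(m-o(1))\delta$ as $\delta\to0$.*

*Proof.* The upper bound is immediate. Let $f_W(j)=2^{-j}H(W^{[2^j]})$. The chain rule gives $f_W(j)-f_W(j+1)=2^{-j-1}H((W^{[2^j]})^+)$. So for $0=j_0\le\dots\le j_{m-1}$, (9) gives
$$\rho_G\ge\sum_{k=1}^{m-1}\big(f_{W_k}(j_{k-1})-f_{W_k}(j_k)\big)+f_{W_m}(j_{m-1}).$$
Put $d=\log(1/\delta)$, $u_k=d^{\,4^{-k}}$ and $j_k=\lfloor d-u_k\rfloor$. Take $W_k=B(2q_k,r_k)$ with $r_kh(q_k)=\delta$. Here $W_1$ is the BSC, $W_m$ is the BEC, and $\log(1/q_k)=u_k^2$ for $1<k<m$.

We have $f_{W_1}(0)=\delta$. For $k\ge2$, the event that exactly one copy is active gives
$$f_{W_k}(j_{k-1})\ge\delta(1-2^{j_{k-1}}r_k)=(1-o(1))\delta.$$
For $k<m$, we have $r_kq_k\sim\delta/\log(1/q_k)$, and concavity of $h$ gives
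$$f_{W_k}(j_k)\le2^{-j_k}h(2^{j_k}r_kq_k)\sim\frac{\delta u_k}{\log(1/q_k)}=o(\delta).\qquad∎$$

### B. Choosing the Kernel

**Example 1.** Consider the kernels
$$G_2=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad G_3=\begin{pmatrix}1&0&0\\0&1&0\\1&1&1\end{pmatrix}.$$
Each is its own inverse. Arıkan's kernel $G_2$ has $a=(2,0)$, $b=(0,2)$ and partial distances $(1,2)$, so $\theta=1$. The kernel $G_3$ has $a=(2,1,0)$, $b=(0,2,0)$ and partial distances $(1,1,3)$, so $\theta=0$. Polar codes built from $G_3$ can thus serve all stationary channels in $\mathcal W_\delta$ with redundancy $O(\delta)$, which is impossible with $G_2$.

This property is compatible with a good error exponent $\frac1\ell\sum_i\log_\ell D_i$. Adapting the BCH construction of [8], let $\ell=2^m-1$, and let the spans of the last rows of $G$ refine the chain of narrow-sense BCH codes. The last $\ell-m$ rows span the Hamming code, which has covering radius 1 and minimum distance 3. Hence $D_i=1$ for $i\le m$ and $D_i\ge3$ for $i>m$, so $\theta=0$. The BCH bound gives $D_i\ge i/m$, so the exponent tends to 1 as $m\to\infty$.

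## VII. Final Remarks

The upper bound $H_\wedge$ is due to earlier work. Liu, Hassani and Urbanke [4] introduced the least degraded channel with universal polar codes in mind, and Alsan [2] covered asymmetric and non-stationary channels. The multi-letter converse behind Definition 1 comes from [3]. To our knowledge, the matching lower bounds, the dichotomy between kernels and the constant $\theta(G)$ are new. For Arıkan's kernel, Theorem 2 implies that no weaker ordering, including the less noisy ordering, can reduce the redundancy of the design in [2] by more than a factor of 11.

Theorem 3 conflicts with one statement in the literature. The closed form in [4, Theorem 5] would give $H_\wedge(\mathcal W_\delta)\sim2\delta$. The envelope $\min\{t,\delta t/h(t/2)\}$ found there is correct, but its concave majorant is computed as if $t/h(t/2)$ were convex. This fails near $t=0$, where the function vanishes with infinite slope. The closed form therefore does not hold for small $\delta$.

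Our converse concerns successive cancellation with a fixed kernel, and the block-length tends to infinity before $\delta$ tends to zero. It does not apply to the modified constructions of [6], [7], which achieve the stationary compound capacity. Nor does it apply to maximum likelihood decoding, under which a polar code for the BSC serves all symmetric channels of the same capacity [12, Chapter 7]. The constants in Theorems 1 and 2 have not been optimized, and we do not know whether a suitable kernel brings the constant in Theorem 2(b) arbitrarily close to 1.

## Appendix

*Proof of Proposition 1.* Let $\bar Z(s)=\sup_WZ(W^s)$, and follow a uniformly random infinite word. By the chain rule, $\bar H$ is a bounded submartingale along this word, so it converges almost surely and in mean. By (1), $\bar Z^2\le\bar H\le\bar Z$.

Let $i$ be the last index with $D_i\ge2$. The later rows of $G$ span a coordinate subspace, so branch $i$ is a $D_i$-fold repetition and $\bar Z(si)\le\bar Z(s)^2$. Arbitrarily long runs of $i$ occur infinitely often. Hence the limit of $\bar H$ is 0 whenever it is below 1. It follows that $\bar Z$ converges to the same $\{0,1\}$-valued limit, which proves the statement about the intersection.

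By (6), $\bar Z(si)\le2^\ell\bar Z(s)^{D_i}$ for every $i$. The fast polarization lemma [10] applies to any $[0,1]$-valued process that obeys this bound and converges almost surely to a $\{0,1\}$-valued limit. It states that $\mathbb P(\bar Z\le2^{-N^\beta})$ tends to the probability of the limit 0, for every $0<\beta<\frac1\ell\sum_i\log_\ell D_i$. The union bound now gives achievability.

Conversely, the block error probability is at least the error probability $\mathbb E\xi/2\ge Z^2/4$ of any synthetic channel that carries data. A uniformly reliable code therefore uses only indices with small $\bar Z$. The same proof applies to $\tilde H$, which is a submartingale because an assignment may be repeated on all $\ell$ blocks. ∎

*Proof of Lemma 3.* (a) The steps of $\log A_j$ lie in $[0,\log\ell]$. By Wald's identity, the expected number of $j\ge0$ with $\log A_j\le u$ lies between $u/\mu$ and $(u+\log\ell)/\mu$. Integration by parts gives the claim.

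(b) The sequence $A_j$ stays at each of its values for a geometric time, with success probability at least $2/\ell$. These times are independent of each other and of the sequence of values. Distinct values have distinct $\lceil\log A_j\rceil$. After adding independent variables for the unvisited $k$, we obtain i.i.d. geometric variables $\nu_0,\dots,\nu_K$ such that at most $\nu_k$ times $j$ have $\lceil\log A_j\rceil=k$. Put
$$\Gamma=\max_{1\le m\le K+1}\frac1m\sum_{k=K-m+1}^K\nu_k.$$
These averages form a reverse martingale, so Doob's inequality gives $\mathbb E\Gamma^3\le(3/2)^3\,\mathbb E\nu_0^3$. The claimed inequality holds for indicators of final segments of $\{0,\dots,K\}$. Every admissible $g$ is a nonnegative combination of these. ∎

*Proof of Lemma 7.* We may assume that $W$ is not perfect. Let $r(t)=\Lambda_W(t)/t$. We have $\sqrt{\xi(2-\xi)}\le\int_0^1\min(\xi,t)\,t^{-3/2}dt$. With the subadditivity of $\Lambda$, this gives
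$$Z(W^{[m]})\le\int_0^1\min\{1,mr(t)\}\frac{dt}{\sqrt t}.$$
For $u\le t$, we have $r(t)\le r(u)\le r(t)\,t/u$. Splitting the following sum at $m=1/r(u)$ and $m=1/r(t)$, we get
$$\sum_{m=1,2,4,\dots}\frac{\min\{1,mr(u)\}\min\{1,mr(t)\}}m\le r(t)\Big(5+\log\frac tu\Big).$$
Therefore, using (2) in the last step,
$$\sum_{k\ge0}2^{-k}Z(W^{[2^k]})^2\le2\int_0^1\frac{r(t)}{\sqrt t}\int_0^t\Big(5+\log\frac tu\Big)\frac{du}{\sqrt u}\,dt\le C\int_0^1r(t)\,dt\le C\,H(W).$$

The monotonicity of $g_W$ follows from the known inequality $1-Z(V\boxplus V)^2\le(1-Z(V)^2)^2$ [11]. To verify it, let $\zeta,\zeta'$ be independent copies of $\sqrt{\xi_V(2-\xi_V)}$. Then $Z(V\boxplus V)=\mathbb E\sqrt{\zeta^2+\zeta'^2-\zeta^2\zeta'^2}$. The integrand is convex in each variable, and Jensen's inequality applies. ∎
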